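# Linear Meanings from Top-1 Predictions: Rigidity and Stability of Decomposable Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the compositional structure of a vision-language model is forced by its most likely predictions. Trager et al. showed that text embeddings are sums of "ideal words" if, for every image direction, the full ranking of each factor is independent of the other factors. We show that for normalized embeddings the top-ranked value is enough, and that the images need only fill a connected region in which every value is predicted. For unnormalized embeddings and convex regions, we classify all exceptions. We then prove a robust version. For Gaussian or well-conditioned log-concave images, if the condition fails on a fraction $\varepsilon$ of them, the mean squared error of the ideal word approximation is $O(\varepsilon)$ per factor. The constant depends on the angle between the semantic spaces, but not on the dimension or the vocabulary size. The linear rate is optimal, and so is the resulting rate for finitely many images, up to logarithms.

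## 1. Introduction

A model such as CLIP [3] can name the color of an object by comparing an image with "a red car," "a blue car," and so on. One hopes that the winning color stays the same when "car" is replaced by "bike." This property, called *mode-disentanglement*, involves only top-1 predictions.

Trager et al. [1] proved that caption embeddings are *decomposable*, meaning sums of one vector per factor, exactly when the model makes the factors conditionally independent given the image. They then weakened the hypothesis to *order-disentanglement*, which asks that the whole ranking of each factor be independent of the other factors. If this holds for all images of a distribution with full support on the sphere, and the factors satisfy a non-degeneracy assumption, then the embeddings are decomposable [1, Proposition 9]. For mode-disentanglement they showed only that the decomposable approximation preserves predictions. They also suggested, without a bound, that imposing order-disentanglement on more images brings the embeddings closer to being decomposable.

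In this paper, we show that modes suffice, both exactly and approximately. Our contributions are:

- We describe all embeddings that are mode-disentangled on a convex region in which every value is predicted. The only obstruction to decomposability is a binary distinction recorded by two different factors (Section 3).
- We show that normalization removes this obstruction, so that mode-disentanglement, conditional independence and decomposability become equivalent (Section 4).
- We bound the distance to decomposability linearly in the fraction of entangled images. We deduce the rate $\tilde O(nd/N)$ for $N$ disentangled images in dimension $d$, with $n$ values per factor (Section 4). We also give matching lower bounds (Sections 4 and 5).

## 2. Related Work

The characterization in [1] was extended in [2] to general conditional independence relations, which correspond to vanishing interaction components. The hypotheses there are exact identities between probabilities. Uselis et al. [4] derive additive, orthogonal *image* embeddings for binary concepts, assuming that trained probes generalize and have posteriors that do not depend on the training set. Berasi et al. [5] study a geodesic form of decomposability. Other work recovers information about softmax representations from logits [6] or token rankings [7]. Our hypotheses concern only top-1 predictions, and we allow them to fail on some images.

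On the whole space, mode-disentanglement says that certain polytopes have the same normal fan. Section 3 is therefore related to results on deformations of products and of parallelogramic Minkowski sums [9, 10]. Its starting observation, that a quadrilateral with parallel opposite sides is a parallelogram or lies on a line, is the one used in [1].

That observation does not directly give a uniform robust bound. As noted in [8], two multiclass linear classifiers can nearly agree even though their pairwise decision boundaries are not aligned. We instead treat the predicted embedding as an approximate gradient field. The inequality we prove for such fields is in the spirit of Poincaré–Korn inequalities [11]. Its proof uses the Brascamp–Lieb inequality [12] and the Gaussian rotation argument of Maurey and Pisier [13].

## 3. Mode-Disentangled Embeddings

We begin with geometry. Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_k$ be finite, with $k\ge2$ and $|\mathcal Z_i|\ge2$, and let $u:\mathcal Z\to\mathbb R^d$. When a factor $i$ is singled out, we write $u(a,c)$, where $a\in\mathcal Z_i$ and the *context* $c$ lists the other components.

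The embedding is *decomposable* if $u(z)=\sum_i u_i(z_i)$. Equivalently, for any two factors, all *analogy errors*
$$u(a,b,c)-u(a',b,c)-u(a,b',c)+u(a',b',c)\tag{1}$$
vanish, where $c$ now lists the remaining $k-2$ components. We call $u$ *separated* if changing one component always changes the vector.

**Definition 1** (Mode-disentanglement [1]). The *modes* of factor $i$ at $v\in\mathbb R^d$ are the elements of
$$M_i(c,v)=\arg\max_{a\in\mathcal Z_i}\langle u(a,c),v\rangle.$$
The vector $v$ is *mode-disentangled* if, for every $i$, this set does not depend on $c$.

Let $\Omega\subset\mathbb R^d$ be open. If $u$ is separated and the mode-disentangled vectors are dense in $\Omega$, then at almost every $v\in\Omega$ each factor has a unique mode $f_i(v)$, common to all contexts. Values that are almost never predicted can be deleted without changing $f_i$. We ask which embeddings produce given predictions.

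**Definition 2** (Realizations and shared bits). Let $f_i:\Omega\to\mathcal Z_i$ be measurable maps, each taking every value on a set of positive measure. An embedding *realizes* $f$ if $M_i(c,v)=\{f_i(v)\}$ for all $i,c$ and almost all $v\in\Omega$.

A hyperplane $\ell^\perp$ that meets $\Omega$ is a *bit* of factor $i$ if there is a map $s_{\ell,i}:\mathcal Z_i\to\{0,1\}$ with
$$s_{\ell,i}(f_i(v))=\mathbf 1[\langle\ell,v\rangle>0]\quad\text{for almost all }v\in\Omega.$$
Let $I_\ell$ be the set of factors having this bit. The bit is *shared* if $|I_\ell|\ge2$. We use one unit normal $\ell$ per hyperplane.

**Theorem 3** (Classification). *Let $\Omega$ be open and convex. An embedding $u$ realizes $f$ if and only if*
$$u(z)=\tilde u(z)+\sum_{\ell\ \mathrm{shared}}\varphi_\ell\big((s_{\ell,i}(z_i))_{i\in I_\ell}\big)\,\ell,\tag{2}$$
*where $\tilde u$ is a decomposable realization of $f$ and each $\varphi_\ell:\{0,1\}^{I_\ell}\to\mathbb R$ is nondecreasing in every argument. The sum is finite. In particular, a realizable $f$ has only decomposable realizations if and only if no bit is shared.*

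There is a simple sufficient test. Join $a\in\mathcal Z_i$ to $b\in\mathcal Z_j$ if they are predicted together on a set of positive measure. A shared bit disconnects this bipartite graph. Hence $|\mathcal Z_i|+|\mathcal Z_j|-1$ predicted pairs forming a spanning tree rule out a bit shared by $i$ and $j$.

Applying Theorem 3 to each $2\times2$ subgrid recovers [1, Proposition 9(2)]. The theorem also covers embeddings that are not order-disentangled.

**Example 4.** Encode {king, queen, man, woman} by a gender $s=\pm1$ and a rank $t=\pm1$, and encode {he, she} by $b=\pm1$. Put
$$u((s,t),b)=\big(s+b+\mathbf 1[s=b=1]\big)e_1+te_2.$$
Every vector is mode-disentangled. The embedding is not decomposable, and the ranking of $(1,1)$ against $(-1,-1)$ can depend on $b$. Here the two factors share the bit $e_1^\perp$.

## 4. Mode-Disentanglement in Vision-Language Models

For an image with embedding $v$, a vision-language model gives the captions probabilities $p(z\mid v)\propto\exp\langle u(z),v\rangle$. In CLIP, all vectors $u(z)$ have the same norm. In that case no assumption relating different factors is needed.

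**Theorem 5** (Rigidity). *Let $u$ be separated, with all vectors of equal norm. Let $\Omega$ be a connected open set such that each value of each factor is the unique mode for some context and some $v\in\Omega$. This is automatic for $\Omega=\mathbb R^d$. The following are equivalent:*

1. *The mode-disentangled vectors are dense in $\Omega$.*
2. *The embedding $u$ is decomposable.*
3. *The factors are independent under $p(\cdot\mid v)$ for every $v\in\mathbb R^d$.*

*When these hold, the spaces $\operatorname{Span}(u_i(a)-u_i(a'):a,a'\in\mathcal Z_i)$ are pairwise orthogonal.*

Modes also detect the conditional independence relations between caption factors studied in [2].

**Corollary 6.** *Let $u$ be separated, with all vectors of equal norm, and let $I,J,K$ partition the factors. Then $z_I$ and $z_J$ are independent given $z_K$ for every $v$ if and only if the following holds for a dense set of $v$: the modes of the factors in $I$ do not depend on $z_J$, and the modes of the factors in $J$ do not depend on $z_I$.*

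We now allow some images to be entangled. Let $v$ have distribution $\mu$. We call $\mu$ *$\kappa$-regular* if, after rescaling, it has a density $e^{-U}$ with $U\in C^2$ and $I\preceq\nabla^2U\preceq\kappa I$. The mean is arbitrary, so the images may concentrate in a narrow cone. Modes depend only on the direction of $v$, so $\kappa=1$ covers uniform images on the sphere. It also covers any nondegenerate Gaussian with covariance $\Sigma$, once $(u,v)$ is replaced by $(\Sigma^{1/2}u,\Sigma^{-1/2}v)$.

The bound involves the following quantities.

- **Reference words.** Let $p_i(a)$ be the average of $u(a,c)$ under any fixed distribution on contexts. The uniform average gives the ideal words of [1], up to a shift. Let $f_i(v)$ be the first maximizer of $\langle p_i(a),v\rangle$ in a fixed ordering of $\mathcal Z_i$.
- **Angle and scale.** The *semantic space* $V_i$ is the span of the differences $p_i(a)-p_i(a')$. With $P_i$ the orthogonal projection onto $V_i$, define $\theta\in[0,\pi/2]$ by $\cos\theta=\max_{i\ne j}\|P_iP_j\|$. Put $D_i=\max_{a,a',c}\|u(a,c)-u(a',c)\|$.
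- **Weights.** Let $\alpha_i$ be distributions on $\mathcal Z_i$ with $\alpha_i(a)\le\gamma\,\mu(f_i=a)$. The prediction frequencies themselves give $\gamma=1$. Random components are drawn independently from the $\alpha_i$.
- **Entanglement.** Put $\varepsilon_i=\Pr_{v,c}[f_i(v)\notin M_i(c,v)]$. Scores with a common set of maximizers have an average with the same maximizers. So $\varepsilon_i$ is at most the fraction of images that are not mode-disentangled.

We measure the failure of decomposability by the residual of [1, Proposition 4],
$$\operatorname{Res}(u)=\min_{\tilde u\text{ decomposable}}\mathbb E_z\|u(z)-\tilde u(z)\|^2,$$
and by the expected norm $A_{ij}(u)$ of the analogy error (1) for factors $i\ne j$.

**Theorem 7** (Stability). *Let $u$ be any embedding with $\theta>0$.*

1. *If $\mu$ is $\kappa$-regular, then*
$$\operatorname{Res}(u)\le\frac{2\kappa\gamma}{1-\cos\theta}\sum_{i=1}^k\varepsilon_iD_i^2.$$
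2. *If $\mu=\mathcal N(m,\sigma^2I)$, then*
$$A_{ij}(u)\le\frac{4\pi\gamma}{\sin\theta}\,(\varepsilon_iD_i+\varepsilon_jD_j).$$

Neither bound involves $d$ or the sizes $|\mathcal Z_i|$. Words within a factor may be arbitrarily close or linearly dependent, and only pairwise angles between factors matter. For instance, take unit-norm embeddings, uniform images, frequency weights and $\theta\ge\pi/3$. If a fraction $\varepsilon$ of the images is entangled, then $\operatorname{Res}(u)\le16k\varepsilon$.

Our last result quantifies the gradual emergence suggested in [1]. The embedding may be chosen after seeing the images.

**Theorem 8** (Finitely many images). *Draw $N$ independent images from $\mu$, and let $n\ge2$ and $0<\delta<1$.*

1. *With probability at least $1-\delta$, every embedding with at most $n$ values per factor for which these images are mode-disentangled satisfies*
$$\varepsilon_i\le\frac{4nd\log_2(2Nn^2)+2\log_2(2/\delta)}{N}\quad\text{for all }i.\tag{3}$$
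2. *Let $\mu=\mathcal N(0,I)$, $d\ge4n$ and $N\ge n^2d$. With probability at least $9/10$, there is an embedding of $[n]\times[n]$ for which these images are mode-disentangled and*
$$A_{12}(u)\ge\frac{c_0\,nd}{N\ln N},$$
*where $c_0>0$ is absolute. Here the weights and averages are uniform, and $D_i\le2$, $\gamma\le2$, $\theta\ge\pi/3$.*

Thus, in the range of part 2 and with these bounds on $D_i,\gamma,\theta$, the worst analogy error has order $nd/N$ up to logarithms. The bound (3) does not depend on $k$, although there may be $n^k$ captions.

## 5. Examples

We test Theorem 7 on three constructions. In each, the weights are the prediction frequencies, so $\gamma=1$.

**The residual can be linear in $\varepsilon$.** For $a\in\{0,1\}$ and $b=\pm1$, put $u(a,b)=ae_1+(1+a)be_2$. Let $\mu=\mathcal N(-te_1,I)$ with $t\ge0$, and use the context $b=1$ as reference for the first factor. Then $\theta=\pi/4$, $D_1^2=2$ and $\varepsilon_2=0$.

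In either context, $a=1$ wins with the same probability $q\le1/2$, so $\varepsilon_1\le q$. The only interaction is $ab\,e_2$, and therefore
$$\operatorname{Res}(u)=q(1-q)\ge\tfrac14\varepsilon_1D_1^2.$$
Since $q\to0$ as $t\to\infty$, part 1 is sharp up to a constant at this angle. Orthogonal sums of copies give the same conclusion for every even $k$.

**The analogy bound is sharp at every angle.** Let $\xi,\eta$ be unit vectors at angle $\theta\in(0,\pi/2]$, and let $0<\tau\le1/2$. For $a,b=\pm1$, put $u(a,b)=a(1+\tau b)\xi+b\eta$. Take standard Gaussian images and the ideal words $a\xi$ and $b\eta$.

Then $\varepsilon_1=0$ and $D_2\le3$. The angle between $\eta$ and $\eta\pm\tau\xi$ is at most $2\tau\sin\theta$, so $\varepsilon_2\le2\tau\sin\theta/\pi$. Hence
$$A_{12}(u)=\tau\ge\frac{\pi}{6}\cdot\frac{\varepsilon_2D_2}{\sin\theta}.$$

**The angle cannot be dropped, even for equal norms.** Let both factors have $m+m^2$ values. Put $s(a)=0$ on the first $m$ values and $s(a)=1$ on the others. With orthonormal vectors $e_0,e_a,e'_b$, define
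$$u(a,b)=\sqrt{s(a)+s(b)}\,e_0+\sqrt{2-s(a)}\,e_a+\sqrt{2-s(b)}\,e'_b.$$
All these vectors have norm 2. Let $v$ be standard Gaussian.

The best value within each of the two groups does not depend on the context. The group $s=1$ wins when $\lambda v_0+\zeta>0$, where only $\lambda\in[\sqrt2-1,1]$ depends on the context, and
$$\zeta=\max_{s(a)=1}v_a-\sqrt2\max_{s(a)=0}v_a.$$
The maximum of $r$ independent standard normals, minus $\sqrt{2\ln r}$, tends to zero in probability. Hence $\zeta\to0$ in probability as $m\to\infty$.

So the fraction of entangled images tends to zero, and $s(f_i(v))$ tends to a fair bit. The interaction is $(\sqrt2-2)s(a)s(b)e_0$, which gives $\operatorname{Res}(u)\to(2-\sqrt2)^2/16>0$. Thus Theorem 5 has no robust version that depends on $\varepsilon$ alone.

## 6. Conclusion

We have shown that context-independent top-1 predictions force normalized embeddings to decompose into ideal words, and that occasional violations cost only a proportional error.

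The stability theorem requires semantic spaces that meet pairwise only at zero, and it does not cover image distributions made of well-separated clusters. We do not claim that the dependence on $\theta$ and $\kappa$ in its first part is optimal. It remains open whether, for normalized embeddings, the dependence on the angle can be replaced by a power of $\log n$.

# Supplementary Material

Section A proves the exact results, Section B the stability theorem, and Section C the bounds for finitely many images.

## A. Proofs of the Exact Results

Suppose that $u$ is separated and that the mode-disentangled vectors are dense in an open set $\Omega$. Both conditions hold if $u$ realizes some $f$. Let $\mathcal H$ be the finite set of hyperplanes $(u(a',c)-u(a,c))^\perp$, over all factors, contexts and $a\ne a'$.

A *chamber* is a nonempty intersection of $\Omega$ with an open cell of this arrangement. On a chamber $C$, each $M_i(c,\cdot)$ is a constant singleton. By density its element does not depend on $c$, and we denote it by $f_i(C)$.

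A *step across $\ell$* is an ordered pair of chambers separated by $\ell^\perp$ and by no other member of $\mathcal H$. If $\Omega$ is connected, a generic polygonal path joins any two chambers by a sequence of steps. If $\Omega$ is convex, a generic segment gives a *direct* sequence, which crosses each separating hyperplane once and crosses no other.

**Lemma 9.** *Let $(C,C')$ be a step across $\ell$, with $a=f_i(C)\ne a'=f_i(C')$. For every context $c$, the vector $u(a',c)-u(a,c)$ is a multiple of $\ell$. As a linear form it is negative on $C$ and positive on $C'$.*

*Proof.* The signs hold because $a$ and $a'$ are the unique modes on $C$ and $C'$. The kernel of the form is then a member of $\mathcal H$ separating the two chambers, so it equals $\ell^\perp$. ∎

**Proof of Theorem 3.** If $f$ has a realization, every bit belongs to the corresponding $\mathcal H$. Indeed, any other hyperplane meeting $\Omega$ cuts a chamber, on which $f_i$ is almost everywhere constant. So there are finitely many bits.

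Assume (2), and fix $i$ and a context. For almost every $v$, each term $\varphi_\ell(\cdot)\langle\ell,v\rangle$ is maximized over $z_i$ at $f_i(v)$. For $i\notin I_\ell$ the term is constant, and for $i\in I_\ell$ this follows from monotonicity and the definition of $s_{\ell,i}$. The score of $\tilde u$ is uniquely maximized at the same value. Hence $u$ realizes $f$.

Conversely, let $u$ realize $f$. Fix a chamber $C_0$, and orient every $\ell$ to be negative on $C_0$. This is harmless, since reversing $\ell$ replaces $\varphi_\ell(s)$ by $-\varphi_\ell(\mathbf 1-s)$. Put
$$F(C_1,\dots,C_k)=u(f_1(C_1),\dots,f_k(C_k)).$$
For a step $e$ across $\ell$, from the negative to the positive side, let $\partial_{i,e}$ be the difference along $e$ in the $i$-th argument. By Lemma 9, $\partial_{i,e}F$ takes values in $\mathbb R\ell$.

*Mixed differences.* If $i\ne j$ and $e,e'$ cross different hyperplanes, then $\partial_{i,e}\partial_{j,e'}F$ lies on two different lines, so it vanishes.

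Now let $e'$ cross $\ell$. Chambers on the same side of $\ell^\perp$ are joined by steps that do not cross $\ell$. Therefore $\partial_{j,e'}F$ depends on $C_i$ only through its side of $\ell^\perp$. If $i\notin I_\ell$, some value of $f_i$ occurs on both sides, and then $\partial_{j,e'}F$ does not depend on $C_i$ at all.

Let $S$ be a set of at least two factors, and let all the steps $e_i$, $i\in S$, cross $\ell$. Hold the arguments outside $S$ at $C_0$. By the previous paragraph,
$$\Big(\prod_{i\in S}\partial_{i,e_i}\Big)F=t_{\ell,S}\,\ell,$$
where $t_{\ell,S}$ does not depend on the chosen steps and is zero unless $S\subset I_\ell$.

*Expansion.* Given $z$, choose chambers $C_i$ with $f_i(C_i)=z_i$, and direct sequences from $C_0$ to each $C_i$. Telescoping in every argument gives
$$u(z)=\sum_{S\subset[k]}\ \sum_{(e_i)_{i\in S}}\Big(\prod_{i\in S}\partial_{i,e_i}\Big)F,$$
where $e_i$ runs over the $i$-th sequence and the arguments outside $S$ equal $C_0$.

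The terms with $|S|\le1$ sum to a decomposable function of $z$. For $|S|\ge2$, only tuples crossing a common hyperplane survive. There is exactly one such tuple for $\ell$ if $\ell$ is positive on every $C_i$ with $i\in S$, and there is none otherwise. This gives (2), with $\tilde u$ decomposable and
$$\varphi_\ell(s)=\sum_{S\subset I_\ell,\ |S|\ge2}t_{\ell,S}\prod_{i\in S}s_i.$$

*Monotonicity.* For each shared $\ell$ and each $i\in I_\ell$, let $m_{\ell,i}$ be the smallest increment of $\varphi_\ell$ as $s_i$ goes from 0 to 1. Subtract $\sum_im_{\ell,i}s_i$ from $\varphi_\ell$, and move the corresponding additive terms into $\tilde u$. Now $\varphi_\ell$ is nondecreasing and has a zero increment in each argument.

It remains to check that $\tilde u=\sum_i\tilde u_i$ realizes $f$. Consider a step across $\ell$ that changes $f_i$ from $a$ to $a'$. No bit of factor $i$ other than $\ell$ changes. If $\ell$ is shared and $i\in I_\ell$, choose a context $c$ in which the increment of $\varphi_\ell$ is zero; one exists because each $s_{\ell,j}$ is onto. Otherwise choose any $c$. In both cases,
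$$\tilde u_i(a')-\tilde u_i(a)=u(a',c)-u(a,c).$$

Take $v$ in a chamber $C$, and a direct sequence from $C$ to a chamber with any other value of $f_i$. Every step leaves the side of its hyperplane that contains $v$. By Lemma 9, the score $\langle\tilde u_i(\cdot),v\rangle$ strictly decreases whenever the value changes. So $f_i(C)$ is its unique maximizer.

Finally, if no bit is shared, (2) is decomposable. If $\ell$ is shared by $i$ and $j$, then $\tilde u+s_{\ell,i}(z_i)s_{\ell,j}(z_j)\ell$ is a realization that is not decomposable. ∎

**Proof of Theorem 5.** By equality of norms and separation, $a$ is the unique mode in context $c$ at $v=u(a,c)$. This proves the assertion about $\Omega=\mathbb R^d$. The implications $2\Rightarrow3\Rightarrow1$ follow from the product form of $p(z\mid v)$.

Assume 1. Let $a,a'\in\mathcal Z_i$ be distinct values on the two sides of a step across $\ell$. Let $b,b'\in\mathcal Z_j$, with $j\ne i$, arise in the same way from a step across $\ell'$.

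Suppose that the two hyperplanes coincide, and name the values so that $a'$ and $b'$ occur on the positive side of $\ell$. By Lemma 9, the points
$$u(a,b,c),\quad u(a',b,c),\quad u(a',b',c)$$
differ successively by positive multiples of $\ell$. This is impossible, since a line meets a sphere in at most two points.

So the hyperplanes differ, and the analogy error (1) lies in $\mathbb R\ell\cap\mathbb R\ell'=\{0\}$. Every value occurs on some chamber, and $\Omega$ is connected. Hence any two values of a factor are joined by a chain of such pairs. Analogy errors add along these chains, so all of them vanish. This proves 2.

Lastly, the mixed difference (1) of the constant function $\|u\|^2$ equals $2\langle u_i(a)-u_i(a'),\,u_j(b)-u_j(b')\rangle$. This gives orthogonality. ∎

**Proof of Corollary 6.** Conditional independence means that $p(z\mid v)$ is a function of $(z_I,z_K)$ times a function of $(z_J,z_K)$. This gives the condition on modes.

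Conversely, take $i\in I$ and $j\in J$, fix all other components, and apply Theorem 5 with $\Omega=\mathbb R^d$. All analogy errors between $I$ and $J$ vanish. Telescoping gives $u(z)=u'(z_I,z_K)+u''(z_J,z_K)$, and the probability factors accordingly. ∎

## B. Proof of the Stability Theorem

For a random vector $Y$, write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. We use the Brascamp–Lieb inequality [12]: for a density proportional to $e^{-W}$, with $W\in C^2$ and $\nabla^2W\succ0$, every square-integrable $C^1$ function $\psi$ satisfies
$$\operatorname{Var}\psi\le\mathbb E\langle\nabla\psi,(\nabla^2W)^{-1}\nabla\psi\rangle.$$

If a gradient field depends only on the projection onto a subspace, then its component orthogonal to that subspace is constant. The next lemma is a dimension-free robust form of this fact.

**Lemma 10.** *Write $v=(x,y)\in V\oplus V^\perp$. Let $G=(G_1,G_2)$ be a bounded measurable vector field depending only on $x$, and let $h:\mathbb R^d\to\mathbb R$ be Lipschitz.*

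1. *If $v$ is $\kappa$-regular, then $\operatorname{Var}G_2(x)\le2\kappa\,\mathbb E\|\nabla h-G\|^2$.*
2. *If $v\sim\mathcal N(m,\sigma^2I)$ and $x'$ is an independent copy of $x$, then $\mathbb E\|G_2(x)-G_2(x')\|\le\pi\,\mathbb E\|\nabla h-G\|$.*

*Proof.* The gradients of mollifications of $h$ converge boundedly and almost everywhere to $\nabla h$. So we may assume that $h$ is smooth, with bounded first and second derivatives. Rescaling $v$ and $h$ together, we may assume $I\preceq\nabla^2U\preceq\kappa I$ in part 1. After also translating, we may assume $v\sim\mathcal N(0,I)$ in part 2. Put $R=(R_1,R_2)=\nabla h-G$.

(1) The density has Gaussian tails and $\nabla U$ grows at most linearly. This justifies the differentiations and integrations by parts below. Integration by parts in $y$ gives
$$\mathbb E[\nabla_yU\mid x]=0,\qquad\operatorname{Cov}(\nabla_yU\mid x)=\mathbb E[U_{yy}\mid x]\preceq\kappa I.\tag{4}$$
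Since $\nabla^2U\succeq I$, its Schur complement satisfies $U_{xx}-U_{xy}U_{yy}^{-1}U_{yx}\succeq I$. Applying Brascamp–Lieb to the conditional law of $y$ therefore gives
$$\operatorname{Cov}(\nabla_xU\mid x)\preceq\mathbb E[U_{xy}U_{yy}^{-1}U_{yx}\mid x]\preceq(\kappa-1)I.\tag{5}$$

Let $g(x)=\mathbb E[\nabla_yh\mid x]$. For orthonormal coordinates $x_r$ and $y_s$,
$$\begin{aligned}
\partial_{x_r}g_s&=\mathbb E[\partial_{x_r}\partial_{y_s}h\mid x]-\operatorname{Cov}(\partial_{y_s}h,\partial_{x_r}U\mid x)\\
&=\operatorname{Cov}(\partial_{x_r}h,\partial_{y_s}U\mid x)-\operatorname{Cov}(\partial_{y_s}h,\partial_{x_r}U\mid x).
\end{aligned}$$
The second line is integration by parts in $y_s$. Given $x$, the field $G$ is constant, so $\nabla h$ can be replaced by $R$ in both covariances.

If $\operatorname{Cov}Y\preceq\lambda I$ and $\psi$ is scalar, Cauchy–Schwarz gives $\|\operatorname{Cov}(\psi,Y)\|^2\le\lambda\operatorname{Var}\psi$. By (4) and (5), the Frobenius norm of $\nabla g$ thus satisfies
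$$\|\nabla g\|_F\le\sqrt{\kappa\operatorname{Var}(R_1\mid x)}+\sqrt{(\kappa-1)\operatorname{Var}(R_2\mid x)}\le\sqrt{(2\kappa-1)\operatorname{Var}(R\mid x)}.$$
Applying Brascamp–Lieb for the law of $v$ to each coordinate of $g$, we obtain $\operatorname{Var}g\le(2\kappa-1)\,\mathbb E\operatorname{Var}(R\mid x)$.

Since $G_2=g-\mathbb E[R_2\mid x]$, the triangle and Cauchy–Schwarz inequalities give
$$\sqrt{\operatorname{Var}G_2}\le\sqrt{(2\kappa-1)\,\mathbb E\operatorname{Var}(R\mid x)}+\sqrt{\mathbb E\|\mathbb E[R\mid x]\|^2}\le\sqrt{2\kappa\,\mathbb E\|R\|^2}.$$

(2) Let $(x',y')$ be an independent copy of $(x,y)$. Following [13], put $x_t=x\cos t+x'\sin t$, and define $y_t$ likewise. For each $t$, the vectors $x_t$ and $\dot x_t$ are independent standard Gaussians, and so are $y_t$ and $\dot y_t$.

Compute $h(x',y')-h(x,y')-h(x',y)+h(x,y)$ once along $x_t$ and once along $y_t$. In the first computation the terms in $G_1$ cancel. Equating the results gives
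$$\begin{aligned}
\langle G_2(x')-G_2(x),\,y'-y\rangle={}&\int_0^{\pi/2}\langle R_1(x_t,y')-R_1(x_t,y),\dot x_t\rangle\,dt\\
&-\int_0^{\pi/2}\langle R_2(x',y_t)-R_2(x,y_t),\dot y_t\rangle\,dt.
\end{aligned}$$
In every inner product, the Gaussian on the right is independent of the vector on the left. Take expected absolute values and cancel the common factor $\sqrt{2/\pi}$. This yields
$$\sqrt2\,\mathbb E\|G_2(x')-G_2(x)\|\le\pi\,(\mathbb E\|R_1\|+\mathbb E\|R_2\|)\le\sqrt2\,\pi\,\mathbb E\|R\|.\qquad∎$$

**Proof of Theorem 7.** Put $Q_i=I-P_i$. For $i\ne j$ and every vector $w$, we have
$$\|Q_iw\|^2+\|Q_jw\|^2\ge(1-\cos\theta)\|w\|^2,\qquad\|Q_iw\|+\|Q_jw\|\ge\sin\theta\,\|w\|.\tag{6}$$
To see this, let $\beta_i,\beta_j\in[0,\pi/2]$ be the angles from $w$ to $V_i,V_j$, so that $\beta_i+\beta_j\ge\theta$. The two inequalities follow from
$$\sin^2\beta_i+\sin^2\beta_j=1-\cos(\beta_i+\beta_j)\cos(\beta_i-\beta_j)$$
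and $\sin\beta_i+\sin\beta_j\ge\sin\min(\beta_i+\beta_j,\pi/2)$.

Fix $i$ and a context $c$. Define
$$h(v)=\max_a\langle u(a,c),v\rangle,\qquad G(v)=u(f_i(v),c).$$
The field $G$ depends only on $P_iv$. Wherever $h$ is differentiable, its gradient equals $u(a,c)$ for every mode $a$. Hence, almost everywhere,
$$\|\nabla h-G\|\le D_i\,\mathbf 1[f_i(v)\notin M_i(c,v)].\tag{7}$$
Let $\varepsilon_{i,c}$ be the probability of this event, so that $\mathbb E_c\,\varepsilon_{i,c}=\varepsilon_i$.

(1) By Lemma 10, inequality (7), and the bound $\alpha_i(a)\le\gamma\mu(f_i=a)$,
$$\operatorname{Var}_{a\sim\alpha_i}Q_iu(a,c)\le\gamma\operatorname{Var}Q_iG(v)\le2\kappa\gamma\,\varepsilon_{i,c}D_i^2.$$

Let $u=\sum_{S\subset[k]}u_S$ be the orthogonal decomposition for the product weights [14]. Thus $u_S$ depends only on $z_S$ and has mean zero in each of these components. Averaging the last inequality over $c$ gives
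$$\sum_{S\ni i}\mathbb E\|Q_iu_S\|^2\le2\kappa\gamma\,\varepsilon_iD_i^2.$$
Sum over $i$. By (6), each $S$ with $|S|\ge2$ contributes at least $(1-\cos\theta)\,\mathbb E\|u_S\|^2$ to the left side. Since $\operatorname{Res}(u)=\sum_{|S|\ge2}\mathbb E\|u_S\|^2$, the bound follows.

(2) Let $a,a'\sim\alpha_i$ and $v,v'\sim\mu$ be independent. Compare both $u(a,c)$ and $u(a',c)$ with $G(v')$. Lemma 10 and (7) give
$$\mathbb E\|Q_i(u(a,c)-u(a',c))\|\le2\gamma\,\mathbb E\|Q_i(G(v)-G(v'))\|\le2\pi\gamma\,\varepsilon_{i,c}D_i.$$
A random analogy error $X$ is a difference of two vectors of the form $u(a,c)-u(a',c)$, each in a random context. Therefore $\mathbb E\|Q_iX\|\le4\pi\gamma\varepsilon_iD_i$. The same holds for $j$, and the second inequality in (6) completes the proof. ∎

## C. Proof of the Bounds for Finitely Many Images

**Proof of Theorem 8.** (1) For two lists $p,q$ of $n$ vectors, let $B_{p,q}$ be the set of $v$ at which the first maximizer of $\langle p_a,v\rangle$ is not a maximizer of $\langle q_a,v\rangle$. Shorter lists are padded by repeating their last entry. Every event in (7) has this form, and contains no mode-disentangled vector.

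A family of $r$ linear forms in $s$ variables has at most $\sum_{j\le s}2^j\binom rj\le(2r+1)^s$ sign patterns, counting zeros. Membership of $2N$ given points in $B_{p,q}$ is determined by the signs of $Nn(n-1)$ linear forms in the $nd$ entries of $p$, and of as many in the entries of $q$. So these sets cut out at most $\Pi=(2Nn^2)^{2nd}$ subsets of any $2N$ points.

The double-sampling bound [15] states that, for $\varepsilon N\ge8$, the probability that some set of measure greater than $\varepsilon$ in such a class avoids all $N$ samples is at most $2\Pi\,2^{-\varepsilon N/2}$. Taking $\varepsilon$ to be the right side of (3) makes this equal to $\delta$. Outside this event every $\varepsilon_{i,c}$ is at most $\varepsilon$, which proves (3).

(2) The idea is to perturb a decomposable embedding in directions orthogonal to the few images that are close to a tie. Write $v=(x,x',y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{d-2n}$, and put
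$$L=4\sqrt{\ln N},\qquad\tau=\frac{10^{-3}nd}{NL^2}.$$
Note that $N\ge32$, and that a standard normal exceeds $L$ in absolute value with probability at most $2N^{-8}$.

*Images close to a tie.* Let $m_a=\max_{a'\ne a}x_{a'}$. Call $v$ *critical for $a$* if $|x_a-m_a|\le2\tau L$. Define criticality for a value $b$ of the second factor in the same way, using $x'$.

Let $\phi$ be the standard normal density. If $|m_a|\le L$ and $|s|\le2\tau L$, then $\phi(m_a+s)\le e^{2\tau L^2}\phi(m_a)\le2\phi(m_a)$. Also,
$$\mathbb E\phi(m_a)=\mathbb E\big[x_a\mathbf 1[x_a>m_a]\big]=\frac1n\,\mathbb E\max_{a'}x_{a'}\le\frac{\sqrt{2\ln n}}n\le\frac Ln.$$
It follows that
$$\Pr[v\text{ is critical for }a]\le\frac{8\tau L^2}n+2nN^{-8}\le\frac{0.009\,d}N.\tag{8}$$
By the Chernoff bound, a given value has at least $d/4$ critical images with probability at most $(0.036e)^{d/4}\le10^{-n}$. So with probability at least $0.96$, each of the $2n$ values has fewer than $d/4$ critical images.

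*The embedding.* On this event, choose for each pair $(a,b)$ a unit vector $w_{ab}\in\mathbb R^{d-2n}$ orthogonal to the $y$-parts of the images critical for $a$ or for $b$. This is possible because $d-2n\ge d/2$. Make the choice a measurable function of those $y$-parts.

Criticality depends only on the $x$- and $x'$-parts. Conditionally on those parts, $\langle w_{ab},y\rangle$ is standard normal for every other image. So, except with probability $2n^2N^{-7}<0.01$, we have $|\langle w_{ab},y\rangle|\le L$ for all pairs and all $N$ images.

For arbitrary signs $\sigma_{ab}=\pm1$, put
$$u(a,b)=(e_a,\ e_b,\ \tau\sigma_{ab}w_{ab}).$$
Consider one of the images. Let $a^*$ be the almost surely unique maximizer of $x_a$, and let $a\ne a^*$. If $x_{a^*}-x_a>2\tau L$, the perturbations cannot reverse this comparison. Otherwise the image is critical for both $a$ and $a^*$, and both perturbations vanish. So $a^*$ is the unique mode in every context. The same argument applies to the second factor, and all $N$ images are mode-disentangled.

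Now take the signs independent and uniform. If $a\ne a'$ and $b\ne b'$, conditioning on $\sigma_{ab}$ and applying Jensen's inequality shows that the analogy error has expected norm at least $\tau$. Hence some choice of signs gives
$$A_{12}(u)\ge\tau(1-1/n)^2\ge\frac{nd}{64000\,N\ln N}.$$

*The parameters.* Clearly $D_i\le\sqrt2+2\tau\le2$. Up to a shift, the reference words of the first factor are $(e_a,0,\tau\bar w_a)$ with $\|\bar w_a\|\le1$, and similarly for the second. A unit vector of $V_1$ or $V_2$ therefore has $y$-part of norm at most $\tau\sqrt n$. This gives $\cos\theta\le\tau^2n\le1/2$.

Finally, a fresh image has $f_1(v)=a$ whenever $x_a-m_a>2\tau L$ and all $|\langle\bar w_{a'},y\rangle|\le L$. By (8) and $N\ge n^2d$,
$$\mu(f_1=a)\ge\frac1n-\frac{0.009\,d}N-2nN^{-8}\ge\frac1{2n}.$$
The same holds for the second factor, so $\gamma\le2$. ∎
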